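# Statistical Accuracy in 0.382 Passes: Optimal Adaptive Sample Size Methods With and Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations are needed to solve a convex empirical risk minimization (ERM) problem with $N$ samples to its statistical accuracy $V_N$. For smooth losses, the adaptive sample size method of Mokhtari and Ribeiro has a bound that is linear in $N$, with a constant larger than $9$. We show that the worst-case complexity under their assumptions is $(\frac{3-\sqrt5}{2}+o(1))N\approx0.382N$. More generally, the optimal error after $\theta N$ evaluations is $(\frac{1-\theta}{\sqrt\theta}+o(1))V_N$. The lower bound applies to all randomized methods.

We then attain the same constant without smoothness, for losses that deviate from their mean by a bounded amount. The Lipschitz constant and the size of the domain enter only through a logarithm. When the deviation is of order $V_1$, the method requires $N\gtrsim p^2$ in dimension $p$. Up to logarithms, this requirement is necessary even for complexity $O(N)$.

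## 1. Introduction

The cost of minimizing an average of $N$ convex functions is commonly measured by the number of component gradients that a method evaluates. For smooth components with condition number $\kappa$, accuracy $\delta$ costs $O((N+\kappa)\log(1/\delta))$ evaluations with the stochastic variance reduced gradient (SVRG) method [9], and $O((N+\sqrt{N\kappa})\log(1/\delta))$ with acceleration [1]. At accuracies of order $1/N$, the logarithm can be reduced to $\log\log N$ [15]. These bounds nearly match the lower bounds in [16]. For nonsmooth $G$-Lipschitz components on a ball of radius $D$ in $\mathbb R^p$, stochastic subgradient descent uses $O(G^2D^2/\delta^2)$ evaluations. Cutting plane methods make the dependence on $GD/\delta$ logarithmic, but use about $p$ passes over the data; see [2, 6].

In ERM the components are independent samples, and the required accuracy is the estimation error $V_N$. Mokhtari and Ribeiro [14] exploit both facts by solving a sequence of problems of doubling size. For $V_N$ of order $N^{-1/2}$, their accelerated method uses $O(N^{5/4})$ evaluations. Their best bound, for Ada SVRG, is

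$$
4N\log_2\Big[3\sqrt2+(\sqrt2-1)\big(2+\tfrac c2\|w^*\|^2\big)\Big]>9.3N, \tag{1}
$$

where $c$ is a regularization constant and $w^*$ minimizes the expected loss. Its proof needs Lipschitz gradients and a sample size at least fifty times the condition number.

This paper improves (1) in two directions. First, we replace it by $(\theta^*+o(1))N$ with $\theta^*=(3-\sqrt5)/2$, and prove that no method has a smaller constant (Theorems 2 and 3). Second, we reach the same constant with no smoothness and no polynomial dependence on any condition number (Theorem 4). The difficulty there is that a tangent of a nonsmooth loss can be a poor control variate, however close to the solution it is taken. We use a small sample to construct a *distribution* of points at which one tangent per loss is enough. Theorem 6 identifies, up to logarithms, the dimension at which linear complexity ceases to be possible.

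**Related work.** DynaSAGA [5] reaches statistical accuracy in $2N$ steps for smooth, strongly convex problems, up to a term that depends on the initial error. Proposition 1 below is a small extension of Theorem 3 in [5]. Streaming SVRG [7] competes with the empirical minimizer in one pass under smoothness and a self-concordance condition. The method in [12] uses less than one pass on smooth problems at low accuracy. The benefit of long SVRG epochs was observed in [8]. Theorem 3 is a direct combination of these ideas. The main contributions here are the matching lower bound and the nonsmooth theory.

The nonsmooth method draws on cutting plane models [11], incremental lower models [13], and centroids of exponential weights [3]. Its concentration step follows an idea of Carmon, Livni and Yehudayoff [4]: the error of a truncated tangent is nonnegative and bounded, so it concentrates at rate about $p/n$. They use tangents at the unknown optimum to bound sample complexity, whereas we must find suitable tangents with few evaluations. Our first lower bound uses the strong converse argument of information theory. The second uses chains of hidden directions, as in [16].

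## 2. Problem Formulation

Let $f(\cdot,z):\mathbb R^p\to\mathbb R$ be a loss and let $z_1,z_2,\dots$ be independent copies of a random variable $Z$. The first $N$ of them form the training set. Write $L(w)=\mathbb E f(w,Z)$ and $L_n(w)=\frac1n\sum_{i\le n}f(w,z_i)$.

**Assumption 1.** Each $f(\cdot,z)$ is convex, $L$ is finite and has a minimizer $w^*$, and for every $n\ge1$,

$$
\mathbb E\sup_{w\in\mathbb R^p}|L_n(w)-L(w)|\le V_n:=\gamma/\sqrt n. \tag{2}
$$

In [14] the rate is $n^{-\alpha}$ with $\alpha\in[1/2,1]$. If the bound holds for all $n$, only $\alpha=1/2$ allows any noise. Indeed, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|f(w,Z)-L(w)|\le C\sqrt n\,\mathbb E|L_n(w)-L(w)|$. Hence $\alpha>1/2$ forces $f(\cdot,Z)=L$ almost surely. Here and below, $C$ denotes an absolute constant whose value may change.

The objective is the regularized risk of [14],

$$
R_N(w)=L_N(w)+\frac\lambda2\|w\|^2,\qquad\lambda=cV_N,\quad c>0.
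$$

A star on a function denotes its minimum value. A random point $w$ has *statistical accuracy* if $\mathbb E[R_N(w)-R_N^*]\le V_N$.

In one *evaluation*, a method chooses $i\le N$ and $w$. It receives $f(w,z_i)$ and a subgradient selected by a fixed measurable rule. Methods may be adaptive and randomized. They know the constants in the assumptions and a bound on $\|w^*\|$. Each upper bound uses just one of the next two conditions.

**Assumption 2.** Each $\nabla f(\cdot,z)$ is $M$-Lipschitz.

**Assumption 3.** There is $B\ge V_N$ such that $|f(w,z)-L(w)|\le B$ for all $w$ and $z$.

Assumptions 1 and 2 are the setting of [14]. Assumption 3 is an almost sure version of (2) for $n=1$. It does not restrict the slope or the curvature of $L$.

Put $h(w,z)=f(w,z)+\frac\lambda2\|w\|^2$, $h_i=h(\cdot,z_i)$ and $F=\mathbb Eh(\cdot,Z)$. For an index set $S$, let $F_S=|S|^{-1}\sum_{i\in S}h_i$. We write $F_m$ when $S=\{1,\dots,m\}$, so that $F_N=R_N$.

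## 3. Adaptive Sample Size Methods

We first bound the error caused by stopping the growth of the sample before it reaches $N$.

**Proposition 1.** *Suppose Assumption 1 holds. Consider fixed disjoint subsets $S\ne\emptyset$ and $S'$ of an index set $I$. If $w$ depends only on the samples in $S\cup S'$ and on independent randomness, then*

$$
\mathbb E[F_I(w)-F_I^*]\le\mathbb E[F_S(w)-F_S^*]+\Big(1-\frac{|S|}{|I|}\Big)V_{|S|}+\frac{\gamma\sqrt{|S'|}}{|I|}.
$$

*Proof.* See Section 6.1.

For $|S|=\theta N$ and $|I|=N$, the middle term equals $\frac{1-\theta}{\sqrt\theta}V_N$. This is $V_N$ exactly when $\theta=\theta^*$. To benefit from the bound, we must minimize $F_m$ to accuracy $o(V_N)$ while evaluating almost every one of its components only once. Algorithm 1 does so with two sample sizes and a small parameter $\varepsilon$.

> **Algorithm 1: Pilot, sweep and refine**
>
> 1. **Pilot.** Make logarithmically many passes over $n\ll N$ samples to produce one or more *anchors*.
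> 2. **Sweep.** Evaluate each of the first $m$ samples once, at an anchor.
> 3. **Refine.** Use the resulting tangents as control variates to minimize $F_m$ with $O(\varepsilon N)$ further evaluations.

## 4. Complexity Analysis

We begin with a result that covers every method. It shows that the middle term in Proposition 1 cannot be reduced.

**Theorem 2.** *Consider $\theta\in(0,1)$ and $\varepsilon,c,\gamma>0$. There are $p_0,M,N_0$ such that the following holds for all $p\ge p_0$ and $N\ge N_0$. For every method that makes at most $\theta N$ evaluations, there is a problem on which its output satisfies*

$$
\mathbb E[R_N(w)-R_N^*]\ge\Big(\frac{1-\theta}{\sqrt\theta}-\varepsilon\Big)V_N.
$$

*This problem satisfies Assumptions 1, 2 and 3, with $B=\gamma$ and $c\|w^*\|^2\le1$.*

*Proof.* See Section 6.2.

We give two implementations of Algorithm 1 that match this bound. For $0<\varepsilon\le1/2$ and an integer $m\in[\varepsilon N,(1-\varepsilon)N]$, both guarantee

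$$
\mathbb E[R_N(w)-R_N^*]\le\Big(1-\frac mN\Big)V_m+C\varepsilon V_N
\quad\text{using at most } m+C\varepsilon N\text{ evaluations.} \tag{3}
$$

### 4.1 Smooth Losses: Two-Size SVRG

Define

$$
\kappa=\frac{M+\lambda}{\lambda},\qquad
\ell_0=\Big\lceil\log_2\Big(2N+\frac{M\|w^*\|^2}{V_N}\Big)\Big\rceil,\qquad
n=\Big\lfloor\frac{\varepsilon N}{\ell_0}\Big\rfloor .
$$

An upper bound may be used in place of $\|w^*\|$. An *epoch of length $T$* is one outer loop of SVRG [9], with $T$ inner steps of size $\sqrt{\kappa/T}/(M+\lambda)$ and a uniformly random inner iterate as output.

Starting from the origin, run $\ell_0$ epochs of length $\lceil64\kappa\rceil$ on $F_n$. Then run one epoch of length $\lceil64\kappa N/(n\varepsilon^2)\rceil$ on $F_m$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $N\ge\varepsilon^{-4}\kappa\ell_0$. Then this method satisfies (3).*

*Proof.* See Section 6.3.

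Since $\kappa=1+M\sqrt N/(c\gamma)$, the condition holds for all large $N$, independently of the dimension.

### 4.2 Nonsmooth Losses: Adaptive Sample Size Centroid Method

Under Assumption 3, let $K$ be a ball about the origin with radius $D$, where $D^2\ge\|w^*\|^2+4B/\lambda$. Comparison with $w^*$ shows that $K$ contains the minimizer of every $F_S$. Let $G\ge B/D$ bound the norms of all subgradients of all $h(\cdot,z)$ on $K$. Such a bound exists because these convex functions are uniformly bounded on $2K$. Set

$$
\rho=\frac{\varepsilon V_N}{6GD},\qquad \ell=\log\frac{3N}{\rho},\qquad\Lambda=p\ell,\qquad k=\Big\lceil\frac{\varepsilon^2N}{\ell}\Big\rceil,\qquad n=2k,
$$

$$
\eta_0=\frac1{10B},\qquad\eta=\frac{\varepsilon V_N}{10^4BV_n},\qquad T=\Big\lceil\frac{\Lambda}{\eta\varepsilon V_N}\Big\rceil .
$$

Fix a $\rho D$-net $\mathcal N\subset K$ with $|\mathcal N|\le(3/\rho)^p\le e^\Lambda$. The *centroid* of a convex function $\Phi:K\to(-\infty,\infty]$ is the mean of the density on $K$ proportional to $e^{-\Phi}$.

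**Calibration.** Use the center of gravity method to find $w_0\in K$ with $h_N(w_0)\le h_N^*+B$. Subtract the constant $h_N(w_0)-3B$ from all the losses $h(\cdot,z)$. From now on, $\tau_{a,z}$ denotes the affine tangent of $h(\cdot,z)$ obtained from an evaluation at $a$. Its truncation is $\varphi_{a,z}=\max\{\tau_{a,z},0\}$.

**Pilot, first part.** Let $P=\{N-n,\dots,N-1\}$. Maintain a model $b_i$ for each $i\in P$, initially zero, and let $\Phi=\eta_0\sum_{i\in P}b_i$. Repeat the following $\lceil3n\log n\rceil$ times: compute the centroid $x$ of $\Phi$, draw $i$ uniformly from $P$, and set

$$
b_i\leftarrow\max\{b_i,\tau_{x,z_i}\}. \tag{4}
$$

**Pilot, second part.** Fix the set $K'=\{u\in K:b_i(u)\le10B\text{ for all }i\in P\}$, and set $\Phi=\infty$ outside it. For $t=1,\dots,k$, let the anchor $a_t$ be a point of $\mathcal N$ nearest to the current centroid. Then draw $i=i_t$ uniformly from $P$ without replacement, and set

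$$
b_i\leftarrow\tfrac45\max\{b_i,\varphi_{a_t,z_i}\}+\tfrac15\varphi_{a_t,z_i}. \tag{5}
$$

**Sweep.** For each $j\le m$, independently draw an anchor uniformly from $a_1,\dots,a_k$ and evaluate $h_j$ there. Call the tangent $\tau_j$, and let $\varphi_j=\max\{\tau_j,0\}$.

**Refinement.** Restart with $\Phi=0$ on $K$. For $\nu\in[0,1]^m$, write $s_\nu=\frac1m\sum_j\nu_j\tau_j$. For $t=1,\dots,T$, choose $\nu$ to minimize $\int_Ke^{-\Phi-\eta s_\nu}$, and let $x_t$ be the centroid of $\Phi+\eta s_\nu$. Draw $j\le m$ uniformly and set

$$
\Phi\leftarrow\Phi+\eta\psi_t,\qquad\psi_t=s_\nu+(\tau_{x_t,z_j}-\nu_j\tau_j)_+. \tag{6}
$$

Finally, draw $x$ uniformly from $x_1,\dots,x_T$. Return $x$ if $h_N(x)\le9B$, and return $w_0$ otherwise.

Update (5) is what makes a single sweep sufficient. It replaces one fifth of a model made of many tangents by one truncated tangent. We prove that the aggregate model stays accurate, which forces the individual tangents at the anchors to be accurate on average. This property transfers to samples that the pilot has never seen.

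**Theorem 4.** *Suppose Assumptions 1 and 3 hold and $N\ge\varepsilon^{-4}pB\ell^2/V_N$. Then this method satisfies (3).*

*Proof.* See Section 6.4.

For fixed $\varepsilon$ and $B=O(\gamma)$, the condition reads $N\gtrsim p^2\ell^4$. When $V_N$ has the classical form $B\sqrt{p/N}$, it reads $N\gtrsim p\ell^4$.

### 4.3 The Exact Complexity and Its Range of Validity

**Corollary 5.** *Consider a sequence of problems with $N\to\infty$ that satisfy Assumption 1. Suppose that either*

- *Assumption 2 holds and $\kappa\ell_0=o(N)$, or*
- *Assumption 3 holds and $(pB/V_N)\log^2(NGD/V_N)=o(N)$.*

*Then $(\theta^*+o(1))N$ evaluations suffice for statistical accuracy, where $\theta^*=(3-\sqrt5)/2$. In neither case can $\theta^*$ be replaced by a smaller constant.*

*Proof.* The function $(1-\theta)/\sqrt\theta$ equals $1$ at $\theta^*$ and has derivative at most $-1$ on $(0,1]$. Apply (3) with $m=\lceil(\theta^*+C\varepsilon)N\rceil$, letting $\varepsilon\to0$ sufficiently slowly. For the converse, apply Theorem 2 with $\theta<\theta^*$ and $p=p_0$. Its problems satisfy both growth conditions. ∎

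The next result shows that the nonsmooth case needs a restriction on the dimension.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Consider $c,\gamma>0$, a sufficiently large $N$, and $\sqrt N\log^4N\le p\le N$. Every method that makes at most*

$$
c_0\,\frac{N}{\log^2N}\Big(\frac p{\sqrt N}\Big)^{1/3}
$$

*evaluations fails to reach statistical accuracy on some problem that satisfies Assumptions 1 and 3 with $B=\gamma$, $c\|w^*\|^2\le1$ and $GD/V_N\le N^C$.*

*Proof.* See Section 6.5.

In this class, $(\theta^*+o(1))N$ evaluations therefore suffice when $p=o(\sqrt N/\log^2N)$. No bounded number of passes suffices when $p/(\sqrt N\log^6N)\to\infty$.

## 5. Discussions

In the regimes of Corollary 5, optimization adds only a lower-order cost to that of reading the necessary samples. Three facts account for this:

**(i)** A fraction $\theta^*$ of the data is sufficient, and in the worst case necessary, for statistical accuracy.

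**(ii)** A vanishing fraction of the data suffices to decide where the other losses should be evaluated.

**(iii)** Once each loss has one good tangent, the remaining error is nonnegative and has small mean, so it is cheap to sample.

The value of $\theta^*$ reflects the convention that the target is exactly $V_N$. For a target $aV_N$, the same theorems give the optimal fraction $(\sqrt{a^2+4}-a)^2/4$.

The results have several limitations. Theorem 4 counts evaluations only. Its centroids and weights $\nu$ require no access to the data, but we do not bound the arithmetic needed to compute them. The constants in the lower-order terms are large, and we report no experiments. Finally, Theorem 6 locates the end of the linear regime without determining the complexity beyond it.

## 6. Appendix

### 6.1 Proof of Proposition 1

The argument is that of [5], with the set $S'$ added. For $i\notin S\cup S'$, independence gives $\mathbb Eh_i(w)=\mathbb EF(w)$. By (2), the samples in $S'$ satisfy $\mathbb E\sum_{i\in S'}(h_i-F)(w)\le\gamma\sqrt{|S'|}$. With $\theta=|S|/|I|$, it follows that

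$$
\mathbb EF_I(w)\le\theta\,\mathbb EF_S(w)+(1-\theta)\mathbb EF(w)+\frac{\gamma\sqrt{|S'|}}{|I|}.
$$

Also $\mathbb EF(w)\le\mathbb EF_S(w)+V_{|S|}$. Finally, $F_I$ is the average of $F_{\tilde S}$ over all subsets $\tilde S\subset I$ of size $|S|$, so $\mathbb EF_I^*\ge\mathbb EF_S^*$. Combining the three inequalities proves the claim. ∎

### 6.2 Proof of Theorem 2

We hide one good choice among $d$ candidates. Its advantage is just too small to be identified from $\theta N$ samples. Fix a small $\delta>0$ and then a large integer $d=p_0$. Coordinates beyond the first $d$ do not enter the loss.

**The losses.** For $j\le d$, define

$$
P_j(w)=\max\{0,w_1,\dots,w_j\},\qquad Q_j(w)=\max\{1,w_1,\dots,w_j\}.
$$

Let $y_0=0$ and $y_j=P_j-Q_j+1=\min\{P_j,1\}$. Put

$$
s_j=y_j-y_{j-1},\qquad H(w)=2\sum_{j\le d}\big[(P_j(w)-w_j)+(Q_j(w)-1)\big].
$$

Then $s_j\ge0$, $\sum_js_j\le1$ and $H(w)\ge2\operatorname{dist}_\infty(w,[0,1]^d)$. For $z\in\{\pm1\}^d$, with $z^{(d+1)}=0$,

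$$
\langle z,s\rangle=\sum_j\big(z^{(j)}-z^{(j+1)}\big)y_j.
$$

These coefficients lie in $[-2,2]$. Thus $H-\langle z,s\rangle$ is an affine function plus a nonnegative combination of the $P_j$ and $Q_j$. It is therefore convex and Lipschitz.

On the simplex $\{0\le w_1\le\dots\le w_d\le1\}$, the function $H$ vanishes and $s$ is affine. Choose interior points $w^1,\dots,w^d$ of this simplex with $s_j(w^j)\ge1-\delta$. Convolve $H$ and $s$ with a smooth symmetric probability density of small compact support, so that their values at these points do not change. Call the results $\tilde H$ and $\tilde s$, and define

$$
f(w,z)=\beta\big(\tilde H(w)-\langle z,\tilde s(w)\rangle\big),\qquad\beta=\frac{\gamma}{\sqrt{2\log2d}}.
$$

These losses are convex and smooth, with constants independent of $N$. Moreover, $\tilde H\ge H$, $\tilde s_j\ge0$ and $\sum_j\tilde s_j\le1$.

**The distributions.** Let $m=\lceil\theta N\rceil$ and $\mu=\sqrt{2(1-\delta)\log d/m}$, which is less than $1$ for large $N$. Draw $J$ uniformly from $\{1,\dots,d\}$. Given $J$, the coordinates of $Z$ are independent signs. Coordinate $J$ has mean $\mu$, and the others have mean zero.

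If $\bar z_n$ is the sample mean, then $\sup|L_n-L|\le\beta\|\bar z_n-\mathbb EZ\|_\infty$. Hoeffding's lemma and the sub-Gaussian maximal inequality bound its expectation by $\beta\sqrt{2\log(2d)/n}=V_n$. Also $|f-L|\le2\beta\le\gamma$ for $d\ge4$.

The function $L$ is coercive on $\mathbb R^d$, and $L(w^J)\le0$. Its minimizers thus satisfy $H\le1$ and lie in $[-1,2]^d$. Rescale the variable so that $c\|w\|^2\le\delta$ on the image of this cube. All the required assumptions now hold, with $M$ independent of $N$.

**The method cannot find $J$.** Reveal each sample in full when the method first uses it, and reveal further samples until there are $m$. Given $J$, the revealed samples are i.i.d., and the unrevealed samples are independent of them and of the output $w$.

Let $\mathbb P_j$ be the law given $J=j$, and let $\mathbb P_0$ be the law with no biased coordinate. On the revealed samples, the likelihood ratio is $X_j=\prod_i(1+\mu z_i^{(j)})$. For any $t>0$,

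$$
\mathbb E\tilde s_J(w)\le\frac1d\sum_j\big(t\,\mathbb E_0\tilde s_j(w)+\mathbb P_j(X_j>t)\big)\le\frac td+\mathbb P_1(X_1>t).
$$

As $N\to\infty$, the mean of $\log X_1$ under $\mathbb P_1$ tends to $(1-\delta)\log d$, and its variance tends to $2(1-\delta)\log d$. Taking $t=d^{1-\delta/2}$ and using Chebyshev's inequality gives

$$
\mathbb E\tilde s_J(w)\le d^{-\delta/2}+\frac8{\delta^2\log d}+o(1)\le\delta
$$

for large $d$ and $N$, uniformly over methods.

**The error.** The unrevealed samples contribute zero in expectation to $\langle\bar z_N-\mu e_J,\tilde s(w)\rangle$. Since $\tilde H\ge0$,

$$
\mathbb ER_N(w)\ge-\frac mNV_m-\delta\beta\mu,\qquad
\mathbb ER_N^*\le\mathbb ER_N(w^J)\le-(1-\delta)\beta\mu+\delta V_N.
$$

For large $d$, we have $\beta\mu=V_m\sqrt{(1-\delta)\log d/\log2d}\ge(1-\delta)V_m$. Hence

$$
\mathbb E[R_N(w)-R_N^*]\ge\Big(1-\frac mN-3\delta\Big)V_m-\delta V_N.
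$$

This holds on average over $J$, and so for some value of $J$. Since $V_m/V_N\to\theta^{-1/2}$, a sufficiently small $\delta$ gives the theorem. ∎

### 6.3 Proof of Theorem 3

We use Theorem 1 of [9]. Suppose the components are convex with $M'$-Lipschitz gradients, and their average is $\lambda$-strongly convex. An SVRG epoch with $T$ inner steps of size $\eta<1/(2M')$ multiplies the expected suboptimality by at most

$$
\frac1{\lambda\eta(1-2M'\eta)T}+\frac{2M'\eta}{1-2M'\eta},
$$

provided this number is less than one. With $M'=M+\lambda$, $\eta=\sqrt{\kappa/T}/M'$ and $T\ge64\kappa$, the factor is at most $4\sqrt{\kappa/T}\le1/2$. An epoch on $F_S$ costs at most $|S|+2T$ evaluations.

The hypothesis gives $\max\{\kappa,\varepsilon N/(2\ell_0)\}\le n\le m$. Initially,

$$
\mathbb E[F_n(0)-F_n^*]\le L(0)-L(w^*)+V_n\le\tfrac M2\|w^*\|^2+\sqrt N\,V_N.
$$

After $\ell_0$ epochs, the expected error on $F_n$ is at most $V_N$. By Proposition 1, the expected error on $F_m$ is then at most $2V_n$. The last epoch multiplies it by at most $\frac\varepsilon2\sqrt{n/N}$, which leaves $\varepsilon V_N$. Another application of Proposition 1 gives the error bound in (3). The cost is at most

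$$
m+\ell_0(n+130\kappa)+C\kappa\ell_0/\varepsilon^3\le m+C\varepsilon N.\qquad∎
$$

### 6.4 Proof of Theorem 4

All functions $\Phi$ below are continuous and convex on a convex body contained in $K$, and infinite elsewhere. Write $\mathbb E_\Phi$ for expectation under the density proportional to $e^{-\Phi}$. Define

$$
W(\Phi)=-\log\Big(\frac1{\operatorname{vol}K}\int_Ke^{-\Phi}\Big),\qquad\omega(y)=\frac y{1+ey}\quad(y\ge0).
$$

The function $\omega$ is increasing and $1$-Lipschitz. Parts (a)–(c) of the next lemma are standard; for (b), compare [10]. Part (d) is a soft form of Grünbaum's inequality.

**Lemma 7.**

(a) *For bounded $X$, the increment $W(\Phi+X)-W(\Phi)$ is at least $1-\mathbb E_\Phi e^{-X}$ and at least $\mathbb E_{\Phi+X}X$. In particular, $\mathbb E_\Phi\Phi\le W(\Phi)$ when $\Phi$ is finite on $K$.*

(b) *$\mathbb E_\Phi\Phi-\min\Phi\le p$.*

(c) *If $u\in K$ and $\Phi\le\Phi(u)+s$ on $u+\rho(K-u)$, then $W(\Phi)\le\Phi(u)+s+\Lambda$.*

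(d) *If $X$ is continuous and concave on $K$ and $\mathbb E_\Phi X\ge0$, then $\mathbb E_\Phi(1-e^{-X_+})\ge\omega(\mathbb E_\Phi X_+)$.*

*Proof.* (a) The increment equals $-\log\mathbb E_\Phi e^{-X}=\log\mathbb E_{\Phi+X}e^X$. Use $-\log y\ge1-y$ and Jensen's inequality. The last claim follows from $W(0)=0$.

(b) Translate so that $\min\Phi=\Phi(0)=0$. For $0<t<1$, convexity gives $\Phi(tu)\le t\Phi(u)$, and hence $\int e^{-t\Phi}\le t^{-p}\int e^{-\Phi}$. By Jensen's inequality, $(1-t)\mathbb E_\Phi\Phi\le-p\log t$. Let $t\uparrow1$.

(c) The set in question has volume $\rho^p\operatorname{vol}K$, and $p\log(1/\rho)\le\Lambda$.

(d) By Prékopa's theorem that marginals of log-concave functions are log-concave, $S(t)=\mathbb P_\Phi(X\ge t)$ is log-concave. Since $\mathbb P_\Phi(S(X)\le v)\le v$, Jensen's inequality gives

$$
\log S(0)\ge\log S(\mathbb E_\Phi X)\ge\mathbb E_\Phi\log S(X)\ge-1.
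$$

Log-concavity also gives $S(s+t)S(0)\le S(s)S(t)$ for $s,t\ge0$. With $y=\mathbb E_\Phi X_+=\int_0^\infty S$, we obtain $\int_t^\infty S\le eyS(t)$. Multiply by $e^{-t}$ and integrate over $t\ge0$. The result is $y-I\le eyI$, where $I=\int_0^\infty e^{-t}S(t)\,dt=\mathbb E_\Phi(1-e^{-X_+})$. ∎

**Lemma 8.** *For each $v$ in a finite set $\mathcal V$, let $X_t(v)\in[0,H]$ be a finite sequence adapted to a common filtration, with conditional means $\bar X_t(v)$. Then both*

$$
\mathbb E\max_v\sum_t\big(\tfrac12\bar X_t(v)-X_t(v)\big)\quad\text{and}\quad\mathbb E\max_v\sum_t\big(X_t(v)-2\bar X_t(v)\big)
$$

*are at most $H\log|\mathcal V|$.*

*Proof.* On $[0,1]$, we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Successive conditioning shows that either sum $\Sigma(v)$ satisfies $\mathbb Ee^{\Sigma(v)/H}\le1$. Sum over $v$ and apply Jensen's inequality. ∎

**Preliminaries.** The hypothesis and the parameter choices give $\ell\ge4$ and

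$$
\frac{B\Lambda}{k}\le V_N,\qquad n\le\frac{4\varepsilon^2N}{\ell}\le\varepsilon^2N,\qquad 6G\rho D=\varepsilon V_N\le B. \tag{7}
$$

In particular, $n+1\le\varepsilon N\le m$. The sets $\{1,\dots,m\}$, $P$ and $\{N\}$ are disjoint.

After $t$ evaluations, the center of gravity method has error at most $2GD(1-1/e)^{t/p}$ [2, Theorem 2.1]. Calibration therefore costs at most $C\Lambda$ evaluations. After the shift, $h_N(w_0)=3B$ and $h_N\ge2B$. Any two losses differ by at most $2B$, so

$$
0\le\varphi_{a,z}\le h(\cdot,z),\qquad0\le F_S^*\le F_S(w_0)\le5B \tag{8}
$$

for all $a,z,S$. We condition on $z_N$ until the final application of Proposition 1. Define

$$
r(a,z,u)=h(u,z)-\varphi_{a,z}(u),\qquad U=\{u\in\mathcal N:F(u)\le8B\}.
$$

The set $U$ contains the net point nearest to $w_0$. For $u\in U$, we have $0\le r(a,z,u)\le9B$. Throughout the pilot, each $b_i$ is convex and $G$-Lipschitz, and $0\le b_i\le h_i$.

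The following lemma shows that the anchors are good for the pilot samples.

**Lemma 9.** *There is a random variable $\Delta_0$ with $\mathbb E\Delta_0\le CV_N$ such that, for all $u\in U$,*

$$
\frac1k\sum_{t=1}^kr(a_t,z_{i_t},u)\le10\big(F_P(u)-F_P^*\big)+\Delta_0.
$$

*Proof.* We track the quantity $\Gamma=\eta_0nF_P^*-W(\Phi)$. Initially $\Gamma\le n/2$.

*First part of the pilot.* Update (4) adds $X_+$ to $\Phi$, where $X=\eta_0(\tau_{x,z_i}-b_i)$ is concave. Since $x$ is the centroid,

$$
\mathbb E_\Phi X\ge y_i:=\eta_0\big(\min\{h_i(x),7B\}-\mathbb E_\Phi b_i\big),\qquad y_i\le0.7.
$$

If $y_i\ge0$, Lemma 7(a,d) shows that $W$ increases by at least $\omega(y_i)\ge y_i/3$. If $y_i<0$, the increase is still at least $y_i/3$, because it is nonnegative.

Next, $\sum_{i\in P}\min\{h_i(x),7B\}\ge nF_P^*$. This is immediate if no term is truncated. Otherwise every $h_i(x)$ exceeds $5B$, and (8) applies. Together with $\mathbb E_\Phi\Phi\le W(\Phi)$, this gives $\sum_iy_i\ge\Gamma$. The conditional mean of the next value of $\Gamma$ is therefore at most $(1-\frac1{3n})\Gamma$. At the end of the first part, $\mathbb E\Gamma\le1/2$.

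*Second part of the pilot.* For $u\in U$, (7) shows that every $h_i$ is at most $10B$ on $u+\rho(K-u)$. This set is thus contained in $K'$, and $K'$ is a convex body. Restricting $\Phi$ to $K'$ can only increase $W$.

Consider update (5), with centroid $x$, and put

$$
X=\eta_0(\tau_{a_t,z_i}-b_i),\qquad Y=\eta_0(b_i-\varphi_{a_t,z_i})_+,\qquad J=\eta_0\big(\mathbb E_\Phi b_i-b_i(x)+2G\rho D\big)\ge0.
$$

Since $b_i\ge0$, the update adds $X_+-Y/5$ to $\Phi$. The model $b_i$ has not changed since $K'$ was defined. Hence, on $K'$, we have $0\le Y\le\min\{1,X_-\}$ and $X_+Y=0$.

Because $\tau_{a_t,z_i}(x)\ge h_i(x)-2G\rho D\ge b_i(x)-2G\rho D$, the concave function $X+J$ has nonnegative mean. Consequently,

$$
\mathbb E_\Phi(X+J)_+\ge\mathbb E_\Phi(X+J)_-\ge\mathbb E_\Phi Y-J.
$$

Lemma 7(d) now gives

$$
\mathbb E_\Phi(1-e^{-X_+})\ge\mathbb E_\Phi\big(1-e^{-(X+J)_+}\big)-J\ge\omega(\mathbb E_\Phi Y)-2J\ge\tfrac14\mathbb E_\Phi Y-2J.
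$$

On the other hand, $e^{-X_++Y/5}=e^{-X_+}+e^{Y/5}-1\le e^{-X_+}+Y/4$. By Lemma 7(a), $W$ decreases by at most $2J$.

The numbers $\eta_0(\mathbb E_\Phi b_i-b_i(x))$, $i\in P$, are nonnegative. Their sum is at most $p$ by Lemma 7(b). The index is drawn from at least $k$ candidates, so the conditional mean of $J$ is at most $p/k+2\eta_0G\rho D$. After all $k$ steps,

$$
\mathbb E\Gamma\le\tfrac12+2p+\eta_0nV_N. \tag{9}
$$

*Conclusion.* The final models satisfy $b_{i_t}\le h_{i_t}-\frac15r(a_t,z_{i_t},\cdot)$. For $u\in U$, Lemma 7(c) therefore yields

$$
\eta_0nF_P^*-\Gamma=W(\Phi)\le\eta_0nF_P(u)-\frac{\eta_0}5\sum_tr(a_t,z_{i_t},u)+\eta_0nV_N+\Lambda.
$$

This is the claim with $\Delta_0=10V_N+50B(\Gamma+\Lambda)/k$. Its expectation is at most $CV_N$ by (7) and (9). ∎

We next transfer this bound to the samples in the sweep. Write $A=\frac1m\sum_{j\le m}\varphi_j$ and $g(x)=F_m(x)-F_m^*$.

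**Lemma 10.** *There is a random variable $\Delta\ge0$, determined before the refinement, with $\mathbb E\Delta\le CV_n$ and*

$$
F_m(x)-A(x)\le160\,g(x)+\Delta\qquad\text{for all }x\in K\text{ with }F(x)\le7B.
$$

*Proof.* Let $P'=P\setminus\{i_1,\dots,i_k\}$ and $\bar r(a,u)=\mathbb E\,r(a,Z,u)$. We apply Lemma 8 three times, with $H=9B$.

First, condition on the pilot data and on the draws before $i_t$. The mean of $r(a_t,z_{i_t},u)$ is then an average over at most $n$ remaining indices, and these include $P'$. Thus, for all $u\in U$,

$$
\frac1{2n}\sum_t\sum_{i\in P'}r(a_t,z_i,u)\le\sum_tr(a_t,z_{i_t},u)+E_1.
$$

Second, $P'$ is independent of the data, so its $k$ samples are i.i.d. For all $(a,u)\in\mathcal N\times U$,

$$
\frac k2\bar r(a,u)\le\sum_{i\in P'}r(a,z_i,u)+E_2.
$$

Third, given the anchors, the $m$ anchor–sample pairs in the sweep are i.i.d. For all $u\in U$,

$$
F_m(u)-A(u)\le\frac2k\sum_t\bar r(a_t,u)+\frac{E_3}m.
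$$

Each of $E_1,E_2,E_3$ has expectation at most $18B\Lambda$. Combining these inequalities with Lemma 9 gives

$$
F_m(u)-A(u)\le160\big(F_P(u)-F_P^*\big)+16\Delta_0+\frac{16E_1+4E_2}{k}+\frac{E_3}m.
$$

Moreover, $F_P(u)-F_P^*\le g(u)+2\sup|F_P-F_m|$, and the supremum has expectation at most $2V_n$.

If $F(x)\le7B$, the net point $u$ nearest to $x$ belongs to $U$. Passing from $u$ to $x$ costs at most $162G\rho D$. By (7), the collected error terms define a variable $\Delta$ with $\mathbb E\Delta\le CV_n$.

Finally, the minimizer $u^*$ of $F_m$ satisfies $F(u^*)\le6B$ and $A(u^*)\le F_m(u^*)$. Taking $x=u^*$ shows that $\Delta\ge0$. ∎

**Analysis of the refinement.** Condition on everything that precedes the refinement. The chosen $\nu$ maximizes $W(\Phi+\eta s_\nu)$, whose partial derivative in $\nu_j$ is $\frac\eta m\tau_j(x_t)$. Hence $\nu_j=1$ when $\tau_j(x_t)>0$, and $\nu_j=0$ when $\tau_j(x_t)<0$. Therefore

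$$
\nu_j\tau_j(x_t)=\varphi_j(x_t),\qquad\nu_j\tau_j\le\varphi_j\le h_j\ \text{ everywhere}. \tag{10}
$$

By Lemma 7(a), adding $\eta s_\nu$ increases $W$ by at least $\eta s_\nu(x_t)=\eta A(x_t)$. Under the resulting density, the affine function $\eta(\tau_{x_t,z_j}-\nu_j\tau_j)$ has mean $\eta(h_j-\varphi_j)(x_t)\ge0$. Apply Lemma 7(a,d) to it and average over $j$. The expected increase of $W$ in (6) is at least $\eta\Psi(x_t)$, where

$$
\Psi(x)=\frac1m\sum_j\Big[\varphi_j(x)+\frac1\eta\,\omega\big(\eta(h_j-\varphi_j)(x)\big)\Big].
$$

By (10), $\psi_t(u^*)\le s_\nu(u^*)+h_j(u^*)-\nu_j\tau_j(u^*)$. The average of the right side over $j$ is $F_m^*$. Each $\psi_t$ is $3G$-Lipschitz, so Lemma 7(c) at $u^*$ gives

$$
\frac1T\sum_t\mathbb E[\Psi(x_t)-F_m^*]\le6G\rho D+\frac\Lambda{\eta T}\le2\varepsilon V_N. \tag{11}
$$

We claim that every $x\in K$ satisfies

$$
\Psi(x)-F_m^*\ge\tfrac12\min\{g(x),B\}-22\eta B\Delta. \tag{12}
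$$

If $F(x)\le7B$, then $0\le(h_j-\varphi_j)(x)\le8B$ for all $j$. Since $\omega(y)\ge y-ey^2$, we get $\Psi(x)\ge F_m(x)-22\eta B(F_m-A)(x)$. Lemma 10 and $\eta B\le10^{-4}$ give (12).

If $F(x)>7B$, every $h_j(x)$ exceeds $6B$. Since $\omega$ is increasing and $1$-Lipschitz, $\Psi(x)\ge\omega(6\eta B)/\eta\ge5.5B$. Now (12) follows from (8).

Combine (11) and (12), and take the expectation of $\Delta$. The randomly selected iterate $x$ satisfies

$$
\mathbb E\min\{g(x),B\}\le4\varepsilon V_N+C\eta BV_n\le C\varepsilon V_N.
$$

If $h_N(x)\le9B$, then $g(x)\le11B$. Otherwise $g(x)>2B$, while $g(w_0)\le5B$. In both cases the output $w$ satisfies $g(w)\le11\min\{g(x),B\}$. Hence $\mathbb Eg(w)\le C\varepsilon V_N$.

Remove the conditioning on $z_N$, and apply Proposition 1 with $S=\{1,\dots,m\}$ and $S'=P\cup\{N\}$. Its last term is $\sqrt{(n+1)/N}\,V_N\le2\varepsilon V_N$. This proves the error bound in (3).

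The number of evaluations is at most $m+C\Lambda+Cn\ell+T$. Since $V_n/V_N\le\sqrt\ell/\varepsilon$, we have $T\le C\varepsilon^{-3}B\Lambda\sqrt\ell/V_N\le C\varepsilon N$. The other terms besides $m$ are at most $C\varepsilon N$ by (7). ∎

### 6.5 Proof of Theorem 6

The construction consists of many chains of hidden directions. A penalty common to all losses keeps the chains approximately synchronized, and this is what ensures (2). The symbols introduced below are local to this proof.

**The losses.** Set

$$
H=\lceil\log N\rceil,\qquad k=\Big\lfloor\frac{\sqrt N}{100H}\Big\rfloor,\qquad\pi=k^{-2},\qquad\beta=\frac\gamma{8H}.
$$

Let $T$ be the largest multiple of $H$ for which $kTd\le p$, where $d=\lceil2^{11}T^2\log N\rceil$. For large $N$, the number $T$ is of order $(p/\sqrt N)^{1/3}$, and $H\le T\le k/2$. Put $\delta=1/(8T)$.

Split $kTd$ coordinates of $w$ into blocks $w_{j,t}\in\mathbb R^d$, for $j\le k$ and $1\le t\le T$, and ignore the other coordinates. Draw independent uniform vectors $\sigma_{j,t}\in\{\pm1\}^d$. Define

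$$
a_{j,0}=1,\qquad a_{j,t}=\frac{\langle\sigma_{j,t},w_{j,t}\rangle}d,\qquad y_t=\max_{j,\;t\le t'\le T}(a_{j,t'}-\delta)_+,
$$

with $y_t=0$ for $t>T$. Let

$$
\Omega=\max\Big\{0,\ \max_{j,\,1\le t\le T}(y_{t+H}-a_{j,t}-\delta),\ 8(\|w\|_\infty-1)\Big\},\qquad\chi_{j,t}=a_{j,t-1}-a_{j,t}-2\delta.
$$

The variable $Z$ equals each pair $(j,t)$ with probability $\pi$, and the loss is then $\beta\max\{\Omega,\chi_{j,t}\}$. With the remaining probability, which is at least $1/2$, it is *null* and the loss is $\beta\Omega$. All these losses are convex and nonnegative. Evaluations return the subgradient of minimum norm.

**Verification of the assumptions.** Near any point with $\|w\|_\infty\ge2$, every loss equals $8\beta(\|w\|_\infty-1)$. At all other points, $2\ge y_0\ge y_1\ge\dots\ge0$ and

$$
(\chi_{j,t}-\Omega)_+\le y_{t-1}-y_{t+H}.
$$

It follows that $|f-L|\le2\beta\le\gamma$ and $\sum_t\max_j(\chi_{j,t}-\Omega)_+\le2(H+1)\le4H$ everywhere. If $\hat\pi_{j,t}$ is the frequency of $(j,t)$ among $n$ samples, then

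$$
\sup|L_n-L|\le4\beta H\max_tS_t,\qquad S_t=\sum_j|\hat\pi_{j,t}-\pi|.
$$

We have $\mathbb ES_t\le k\sqrt{\pi/n}=n^{-1/2}$. Resampling one observation changes $S_t$ by at most $(I+I')/n$, where $I$ and $I'$ indicate that its old and new values have second coordinate $t$. The Efron–Stein inequality gives $\operatorname{Var}S_t\le2k\pi/n$. Hence

$$
\mathbb E\max_tS_t\le n^{-1/2}+\sqrt{2Tk\pi/n}\le2n^{-1/2},
$$

which proves (2).

All losses vanish at $w=\sigma$. Rescale the variable so that this minimizer has $c\|w^*\|^2=1$, keeping the original coordinates in the formulas. Then $R_N^*\le V_N/2$. We may take $D^2=(1+4\sqrt N)/c$ and $G\le C\beta\sqrt{cp}+\lambda D$, so that $GD/V_N\le N^C$.

Call $w$ *bad* if $\|w\|_\infty\ge2$, or if $|a_{j,T}|<\delta$ for all $j$. In the first case $L(w)\ge8\beta$. In the second,

$$
L(w)\ge\beta\pi\sum_{j,t}\chi_{j,t}=\beta\pi\sum_j(1-a_{j,T}-2T\delta)\ge\frac\beta{2k}.
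$$

Thus $L(w)\ge6V_N$ at every bad point. If the output is bad with probability at least $1/2$, then $\mathbb E[R_N(w)-R_N^*]\ge3V_N-V_N-V_N/2>V_N$. It remains to prove this probability bound.

**A simulated oracle.** Keep counters $s_1,\dots,s_k$, initially zero. A pair $(j,t)$ is *open* if $t\le s_j$, and *closed* otherwise. A query to a sample of value $(j,s_j+1)$ is a *hit* for chain $j$, and increases $s_j$ by one. If $s_j$ thereby becomes a multiple of $H$, raise all counters to that value and start a new phase. After updating the counters, answer the query with every closed $\sigma_{j,t}$ replaced by zero.

The simulated answer is correct if $\|w\|_\infty\ge2$. It is also correct if $|a_{j,t}|<\delta$ for all closed pairs, because the true and simulated losses then agree near $w$:

- Closed pairs do not affect any $y_t$.
- For a closed pair $(j,t)$, every pair at level $t+H$ or later is closed. Hence $y_{t+H}=0$, and the term of $(j,t)$ in $\Omega$ is negative.
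- If the queried sample is a pair $(j,t)$ that is still closed, then $t\ge s_j+2$. Hence $\chi_{j,t}<0$.

In the simulation, the closed signs remain independent and uniform given the query. For $\|w\|_\infty\le2$, Hoeffding's inequality gives

$$
\mathbb P(|a_{j,t}|\ge\delta)\le2e^{-d\delta^2/8}\le2N^{-4}.
$$

There are at most $N$ pairs, and at most $N^2$ queries including the output. With probability at least $1-2/N$, the simulation therefore agrees with the true run, and the output is bad unless all $T/H$ phases have been completed.

**The length of a phase.** Reveal the value of a queried sample whenever it is open after the update. For each unrevealed sample, the simulated history only excludes certain non-null values. The samples are independent and the null value has probability at least $1/2$. So, given the history, the next query is a hit for a specified chain with probability at most $2\pi$.

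Let $q=\lfloor H/(2e^2\pi)\rfloor$. Completing a phase requires $H$ hits for one chain. The conditional probability that this happens within $q$ queries is at most

$$
k\binom qH(2\pi)^H\le ke^{-H}\le k/N.
$$

Thus $qT/H$ queries complete all phases with probability at most $kT/N=o(1)$. A method with this budget has a bad output with probability $1-o(1)$. The number $qT/H$ is of order $N(p/\sqrt N)^{1/3}/\log^2N$. The error bound holds on average over $\sigma$, and hence for some fixed $\sigma$. ∎
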